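# LEAST FAVORABLE PRIORS FOR INTEGRATED RISK IN THE WHITE NOISE MODEL ARE CARRIED BY PERFECT SPLINES

Claude

*Autonomous unpublished manuscript*

A periodic function with $|f^{(k)}|\le M$ is estimated in white noise under integrated squared error. At every noise level the least favorable prior is unique, and each function in its support has $f^{(k)}=\pm M$ with finitely many changes of sign. We bound the number of changes, show that the structure persists as the noise vanishes, and find the exact minimax estimator when the noise is large.

*AMS subject classifications.* Primary 62C20; secondary 62G05, 41A15.

*Key words and phrases.* Least favorable prior, perfect spline, renormalization, white noise model.

## 1. Introduction

Suppose that we observe

$$dX_t=f(t)\,dt+\sigma\,dW_t,\qquad 0\le t\le 1,\tag{1}$$

and estimate $f$ under integrated squared error. For an integer $k\ge1$, let $\mathbf F=\mathbf F(k,M)$ consist of the functions of period 1 whose derivative of order $k-1$ is Lipschitz with constant $M$. Low (1993) bounded the minimax risk $R(\mathbf F,\sigma)$ from below by cutting the interval into cells, whose number is of order

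$$T=(M/\sigma)^{2/(2k+1)},\tag{2}$$

and placing in each cell a rescaled bump with an independent amplitude. This gives the correct rate, but the bumps are chosen for convenience. We ask which functions are really the hardest. That is, once the unrestricted mean of $f$ is set aside, what does a draw from the least favorable prior look like?

The finite dimensional theory suggests that the answer should depend on $\sigma$. For a bounded normal mean the least favorable prior is discrete [Ghosh (1964)]. It sits on the endpoints when the noise is large [Casella and Strawderman (1981)], and it spreads through the interior when the noise is small [Bickel (1981)]. DasGupta (1985) and Berry (1990) treat small convex sets and balls. Dytso, Bustin, Poor and Shamai (2018) give general conditions for the support to be nowhere dense, and Barletta and Dytso (2026) bound its size from below. In infinite dimensions the prior is understood for hyperrectangles [Donoho, Liu and MacGibbon (1990)], and asymptotically for ellipsoids [Pinsker (1980)], because those problems separate into coordinates. The class $\mathbf F$ does not separate. Its sharp asymptotics under supremum norm loss are due to Korostelev (1993) and Donoho (1994), but we know of no description of its least favorable prior under integrated loss.

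Call $f$ a *perfect spline* if $f^{(k)}$ takes only the values $\pm M$ and changes sign at a finite number $N(f)$ of points, the knots. Our main result, Theorem 1, is that for all $k$, $M$ and $\sigma$, every function at which the minimax estimator attains its maximum risk is a perfect spline. In particular the prior never leaves the extreme points, however small the noise. Theorem 2 shows that under this prior, for $T\ge2$,

$$cT\le E\,N(f)\le C\,T^{1+2k/(4k^2-1)}\log T .$$

Theorem 3 solves the minimax problem exactly when $M/\sigma\le(2\pi)^k/7$: the prior is then a uniformly shifted Euler spline. Theorem 4 concerns $\sigma\downarrow0$. It shows that every nearly least favorable prior nearly saturates the constraint, and cannot do so by oscillating on scales much finer than $1/T$.

Perfect splines are dense in $\mathbf F$, so it is easy to see that priors on them come arbitrarily close to the minimax risk. Ozarow, Wyner and Ziv (1988) proved a statement of that kind for the capacity of a filtered channel with bounded input. Such an approximation says nothing about the optimum, which could have intervals with $|f^{(k)}|<M$ or infinitely many knots. Both features do occur in the pointwise problem. For $k=2$ the least favorable function for linear estimation at a point has knots that accumulate geometrically, after which it vanishes [Zhao (1997), Gao (2017)]. The local and global problems thus have the same rate but qualitatively different hardest functions.

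The proof rests on the fact that half the Hessian of the risk function is the identity plus an operator of finite trace. We test it by moving the knots. Second variations in the switching times are a standard tool of optimal control; see Agrachev and Gamkrelidze (1990). To exclude accumulation of knots for every $k$ we add two ingredients: regularity obtained from shift invariance, and an inequality for functions with $2k+1$ zeros.

## 2. Rescaling and the least favorable prior

Throughout, $c$ and $C$ denote positive constants depending only on $k$. The map $f\mapsto T^kf(\cdot/T)/M$ turns (1) into the same model on a circle of length $T$, with $M=\sigma=1$, and divides the loss by $\sigma^2$. We work on this circle. Let $H$ be the space of square integrable functions with mean zero, and let

$$K=\{f\in H:\ |f^{(k)}|\le1\}.$$

This set is compact, convex and symmetric. Write $R$ for the minimax risk over $K$ based on $Y=f+Z$, where $Z$ is white noise on $H$. The mean of the original function is an unrestricted normal mean, observed independently of $Y$. Hence

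$$R(\mathbf F,\sigma)=\sigma^2(1+R),$$

and a minimax estimator on $\mathbf F$ is obtained by rescaling one on $K$ and adding $X_1-X_0$.

Let $g_j$ denote the coefficients of $g$ in the real trigonometric basis of $H$, and let $\omega_j$ be the corresponding angular frequencies. At most $\omega T$ indices have $\omega_j\le\omega$. Put $a=\max_K\|g\|$. For $g\in K$,

$$\sum_j\omega_j^{2k}g_j^2\le T,\qquad |g|\le T^k,\qquad |g'|\le T^{k-1},\qquad a\le \frac{T^{k+1/2}}{(2\pi)^{k}}.\tag{3}$$

Projection on the frequencies $\omega_j\le1$ gives $R\le2T$. Theorem 1 of Low (1993) gives $R(\mathbf F,\sigma)\ge c\lfloor T\rfloor\sigma^2$, so that $R\ge cT$ for all large $T$.

The observation lies almost surely in $H^{-1}=\{y:\sum y_j^2/\omega_j^2<\infty\}$, and its law has full support there. For a prior $\nu$ on $K$ and any $y\in H^{-1}$, the posterior is proportional to

$$\exp\{\langle y,g\rangle-\|g\|^2/2\}\,\nu(dg).\tag{4}$$

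Since $\|g'\|$ is bounded on $K$, the posterior expectation of a bounded function is smooth in $y$. Its derivative in the direction $u$ is the posterior covariance of that function with $\langle g,u\rangle$. Write $\delta_\nu(y)\in K$ for the posterior mean and $B(\nu)$ for the Bayes risk. The first lemma is proved by standard arguments.

**LEMMA 1.** *Exactly one prior $\nu_*$ maximizes $B$. It is invariant under shifts and under $f\mapsto-f$, and $B(\nu_*)=R$. The estimator $\delta=\delta_{\nu_*}$ is the almost surely unique minimax estimator on $K$, and its risk*

$$r(f)=E\|\delta(f+Z)-f\|^2$$

*equals $R$ on the support of $\nu_*$.*

PROOF. An estimator with values in $K$ has a continuous risk function. So $B$ is upper semicontinuous on the compact set of priors, and has a maximizer $\nu_*$. Fix $f\in K$. Let $\nu_\varepsilon$ give weight $1-\varepsilon$ to $\nu_*$ and weight $\varepsilon$ to $f$, and let $r_\varepsilon$ be the risk function of its posterior mean. Then

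$$B(\nu_*)\ge B(\nu_\varepsilon)\ge(1-\varepsilon)B(\nu_*)+\varepsilon r_\varepsilon(f).$$

Thus $r_\varepsilon(f)\le B(\nu_*)$, and bounded convergence gives $r(f)\le B(\nu_*)$. It follows that $\delta$ is minimax, that $B(\nu_*)=R$, and that $r=R$ on the support. Any minimax estimator is Bayes for $\nu_*$ and so equals $\delta$.

If $\nu$ is another maximizer, then $\delta_\nu=\delta$ almost surely, and by continuity everywhere on $H^{-1}$. The posterior mean is the gradient of the logarithm of the total mass of (4). Hence $e^{-\|g\|^2/2}\nu(dg)$ and $e^{-\|g\|^2/2}\nu_*(dg)$ have proportional Laplace transforms, and $\nu=\nu_*$. Invariance follows from uniqueness. □

We call $f\in K$ *hardest* if $r(f)=R$. To study such functions we need the derivatives of $r$. Let $E_f$ denote expectation when $Y=f+Z$ and, given $Y$, a function $g$ is drawn from the posterior under $\nu_*$. Let $V=V(Y)$ be the posterior covariance operator. Put

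$$\xi=g-\delta(Y),\qquad \zeta=\langle\xi,f-\delta(Y)\rangle,$$

$$h_f=E_f(1+\zeta)g,\qquad S_f(u)=E_f(2+|\zeta|)\langle\xi,u\rangle^2,\qquad \beta(f)=1+E_f|\zeta|.$$

Conditioning on $Y$ shows that

$$h_f=E_f\{\delta+V(f-\delta)\}.\tag{5}$$

Since $K$ is closed, convex and symmetric, any random element $g$ of $K$ and any integrable real variable $\chi$ satisfy

$$E(\chi g)\in(E|\chi|)\,K.\tag{6}$$

**LEMMA 2.** *Let $f\in K$.*

(a) *As $u\to0$ in $H$,*

$$r(f+u)\ge r(f)+2\langle f-h_f,u\rangle+\|u\|^2-S_f(u)-O(\|u\|^3),$$

*and the gradient of $r$ at $f$ is $2(f-h_f)$.*

(b) *The function $q_f=h_f^{(k)}$ satisfies $|q_f|\le\beta(f)$, and it has a version that is Lipschitz with constant $C(T^{2k}+T^{4k+1})$.*

(c) *If $T\ge1$, then $\beta(f)\le CT$ and $\int\beta^2\,d\nu_*\le CT$.*

PROOF. (a) All posterior moments are bounded, so we may differentiate $r$ under the expectation, and its third derivative is locally bounded. The derivative of $f-\delta(f+Z)$ in the direction $u$ is $u-Vu$. With (5) this gives the gradient. Half the second derivative in the direction $u$ is

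$$E_f\|u-Vu\|^2-E_f\,\zeta\langle\xi,u\rangle^2\ \ge\ \|u\|^2-S_f(u).$$

(b) The first assertion follows from (6). The derivative of $f\mapsto h_f$ in the direction $u$ is $E_f(\chi g)$, where

$$\chi=(1+\zeta)\langle\xi,u\rangle+\langle\xi,u-Vu\rangle-\langle Vu,f-\delta\rangle .$$

For $f\in K$ we have $|\chi|\le C(a+a^3)\|u\|$. Integrating along a segment and using (6) gives

$$\|q_{f_1}-q_f\|_\infty\le C(a+a^3)\|f_1-f\|,\qquad f,f_1\in K.$$

Take $f_1=f(\cdot+x)$. Since $\nu_*$ is shift invariant, $q_{f_1}=q_f(\cdot+x)$. Also $\|f_1-f\|\le T^{k-1/2}|x|$. The bound on $a$ in (3) now gives the Lipschitz constant.

(c) Let $d_j^2=E_f(\delta_j-f_j)^2$. Then $\sum(1+\omega_j^{2k})d_j^2\le R+4T$ by (3), while $\sum(1+\omega_j^{2k})^{-1}\le T$. Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$E_f\|\xi\|^2=E_f\operatorname{tr}V=\sum_jE_f\,Z_j(\delta_j-f_j)\le\sum_jd_j\le CT.$$

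Hence $E_f|\zeta|\le\{CT\,r(f)\}^{1/2}\le CT$.

Now let $f$ have distribution $\nu_*$. Almost surely $f$ maximizes $r$ on the segment from $0$ to $f$, so $\langle f-h_f,f\rangle\ge0$. Given $Y$, the functions $f$ and $g$ are independent draws from the posterior. Averaging with the help of (5) gives $E(\operatorname{tr}V-\operatorname{tr}V^2)\ge0$. Therefore

$$E\zeta^2=E\operatorname{tr}V^2\le E\operatorname{tr}V=R,$$

and $\int\beta^2\,d\nu_*\le2+2R$. □

REMARK. Part (a) explains why infinite dimension matters. If $f$ is hardest and $f\pm u\in K$, then $\|u\|^2\le S_f(u)$. Since $S_f$ has finite trace, these $u$ span a finite dimensional space. That already forces $|f^{(k)}|=1$ almost everywhere. The harder task is to show that there are only finitely many changes of sign.

## 3. Upper and lower bounds for the number of knots

Fix a hardest function $f$, and write $s=f^{(k)}$, $q=q_f$, $S=S_f$ and $\beta=\beta(f)$. As nothing is yet known about $s$, we call $t$ a *knot* if it has no neighborhood on which $s=1$ almost everywhere, and none on which $s=-1$ almost everywhere. Thus $f$ is a perfect spline exactly when it has finitely many knots.

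Let $p$ be a periodic solution of $(-1)^kp^{(k)}=f-h_f$. Choose its additive constant so that $0$ is a median of $p$ under Lebesgue measure. Then $p^{(2k-1)}$ is Lipschitz, and

$$(-1)^kp^{(2k)}=s-q.\tag{7}$$

**LEMMA 3.** *We have $ps=|p|$ almost everywhere, so $p$ vanishes at every knot. Let $t_1,\dots,t_n$ be distinct knots and let $\sum\alpha_j=0$. If $u\in H$ is the function whose $k$th derivative consists of point masses $\alpha_j$ at the $t_j$, then*

$$\|u\|^2\le S(u)+\tfrac12\sum_j|p'(t_j)|\,\alpha_j^2.\tag{8}$$

PROOF. By Lemma 2(a), $f$ maximizes $\langle f-h_f,g\rangle=\int p\,g^{(k)}$ over $g\in K$. Here $g^{(k)}$ ranges over all $v$ with $|v|\le1$ and $\int v=0$. Because $0$ is a median of $p$, one such $v$ has $pv=|p|$. Hence $ps=|p|$. Since $p$ is continuous, it vanishes at the knots.

Take $d$ so small that the arcs $I_j=(t_j-d,t_j+d)$ are disjoint. For small $\varepsilon>0$ we construct a function $v_j$ of constant sign, supported in $I_j$, such that

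$$\int v_j=\alpha_j,\qquad |s+\varepsilon v_j|\le1,\qquad \int|pv_j|\le\frac{\varepsilon}{4}\,\alpha_j^2\sup_{I_j}|p'|.\tag{9}$$

By symmetry it is enough to treat $\alpha_j>0$.

Suppose first that $p$ is negative somewhere in $I_j$. Since $p(t_j)=0$, some zero of $p$ in $I_j$ is an endpoint of an interval on which $p<0$ and $s=-1$. Let $v_j=2/\varepsilon$ on the part of this interval within distance $\varepsilon\alpha_j/2$ of that zero, and let $v_j=0$ elsewhere. Then (9) holds.

Suppose instead that $p\ge0$ on $I_j$. Then $p(1-s)=0$ almost everywhere on $I_j$, while $\int_{I_j}(1-s)>0$ because $t_j$ is a knot. The multiple of $(1-s)1_{I_j}$ with integral $\alpha_j$ satisfies (9) for small $\varepsilon$.

Let $u_\varepsilon\in H$ have $k$th derivative $\sum v_j$. Then $f+\varepsilon u_\varepsilon\in K$, so $r(f+\varepsilon u_\varepsilon)\le r(f)$. Up to an additive constant, $(u_\varepsilon-u)^{(k-1)}$ is bounded by $\max|\alpha_j|$ and supported in $\bigcup I_j$. Thus $\|u_\varepsilon-u\|=O(\sqrt d)$ uniformly in $\varepsilon$. Lemma 2(a) and (9) give

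$$\|u_\varepsilon\|^2\le S(u_\varepsilon)+\tfrac12\sum_j\alpha_j^2\sup_{I_j}|p'|+O(\varepsilon).$$

Let $\varepsilon\to0$ and then $d\to0$. □

The last term of (8) is the cost of moving the knots. The next lemma finds a cheap way to move any $2k+1$ of them, however unevenly they are spaced.

**LEMMA 4.** *Let $p$ vanish at $t_0<\dots<t_{2k}$, and let $p^{(2k-1)}$ be Lipschitz with constant $A$ on $[t_0,t_{2k}]$. There is a nonzero function*

$$u(t)=\sum_j\alpha_j\frac{(t-t_j)_+^{k-1}}{(k-1)!}$$

*that vanishes outside $[t_0,t_{2k}]$ and satisfies*

$$\tfrac12\sum_j|p'(t_j)|\,\alpha_j^2\le\frac A4\int u^2.$$

PROOF. Let $\ell=t_{2k}-t_0$ and $\Omega(t)=\prod_j(t-t_j)$. The remainder formula for interpolation at the $2k$ zeros other than $t_i$ gives

$$|p'(t_j)|\le\frac{A}{(2k)!}\,\frac{|\Omega'(t_j)|}{|t_j-t_i|},\qquad i\ne j.\tag{10}$$

If $k=1$, this yields $|p'(t_0)|\le A(t_1-t_0)/2$ and $|p'(t_2)|\le A(t_2-t_1)/2$. The indicator of $[t_0,t_2]$ then has the required property.

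Let $k\ge2$. Let $P$ be the monic orthogonal polynomial of degree $k$ for the weights $1/|\Omega'(t_j)|$ at the points $t_j$, and put $\alpha_j=P(t_j)/|\Omega'(t_j)|$. These coefficients annihilate polynomials of degree less than $k$, so $u$ vanishes outside $[t_0,t_{2k}]$. Define

$$Q=\sum_j|\Omega'(t_j)|\,\alpha_j^2=\sum_j\alpha_jP(t_j)=\sum_j\frac{P(t_j)^2}{|\Omega'(t_j)|}.$$

Without the absolute values, the last sum is the divided difference of order $2k$ of the monic polynomial $P^2$, which equals 1. Hence $Q\ge1$. Integration by parts gives $Q=k!\,|\int u|$, and so

$$Q\le Q^2\le(k!)^2\ell\int u^2.$$

For each $j$ choose $i$ in (10) with $|t_j-t_i|\ge\ell/2$. Then

$$\tfrac12\sum_j|p'(t_j)|\,\alpha_j^2\le\frac{AQ}{(2k)!\,\ell}\le A\binom{2k}{k}^{-1}\int u^2\le\frac A6\int u^2.\qquad\square$$

**THEOREM 1.** *For every $k\ge1$ and $T>0$, each hardest function is a perfect spline. In particular this holds for every function in the support of $\nu_*$. No arc of length*

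$$\ell_0=c_1T(1+T)^{-4k-2}$$

*contains more than $2k$ of its knots, where $c_1>0$ depends only on $k$.*

PROOF. For sufficiently small $c_1$, every arc $I$ of length $\ell_0$ has the following properties.

(i) $\ell_0/T\le1/10$.

(ii) The oscillation of $q$ on $I$ is at most 1. This follows from Lemma 2(b).

(iii) If $u$ is supported in $I$ and has mean $\bar u$, then $S(u-\bar u)\le\|u\|^2/10$. Indeed $\xi$ has mean zero, so (3) gives $\langle\xi,u-\bar u\rangle^2\le4T^{2k}\ell_0\|u\|^2$, and also $|\zeta|\le4T^{2k+1}$.

Suppose that $I$ contains $2k+1$ knots. They are zeros of $p$, so by Rolle's theorem $p^{(2k-1)}$ has two zeros in $I$. If $|q|>2$ somewhere in $I$, then by (ii) and (7) $p^{(2k-1)}$ would be strictly monotone on $I$. Hence $|q|\le2$ and $|p^{(2k)}|\le3$ on $I$.

Take $u$ from Lemma 4 with $A=3$, and apply (8) to $u-\bar u$. By (i) and (iii),

$$\tfrac9{10}\|u\|^2\le\|u-\bar u\|^2\le\left(\tfrac1{10}+\tfrac34\right)\|u\|^2 .$$

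This is impossible since $u\ne0$. □

Theorem 1 gives $N(f)\le C(1+T)^{4k+2}$. A much better bound comes from applying (8) at all scales.

**THEOREM 2.** *Let $T\ge2$ and $\gamma=2k/(4k^2-1)$. Every hardest function has $N(f)\le CT^{1+2\gamma}\log T$, and*

$$cT\le\int N\,d\nu_*\le CT^{1+\gamma}\log T.\tag{11}$$

PROOF. *Upper bounds.* We first show that a subspace $U\subset H$ on which $\|u\|^2\le2S(u)$ satisfies

$$\dim U\le17\,T\beta^{1/(2k+1)}.\tag{12}$$

Let $U'$ consist of the elements of $U$ orthogonal to all frequencies $\omega_j\le\omega$. Its codimension in $U$ is at most $\omega T$. Summing over an orthonormal system in $U'$ and using (3), we get

$$\dim U'\le2E_f\Big\{(2+|\zeta|)\sum_{\omega_j>\omega}\xi_j^2\Big\}\le16\beta T\omega^{-2k}.$$

The choice $\omega=\beta^{1/(2k+1)}$ proves (12).

Divide the circle into half-open dyadic arcs of length $\varepsilon=2^{-i}T$. Call an arc *crowded* if it contains more than $2k$ knots. By (7) and Lemma 2(b), $|p^{(2k)}|\le2\beta$. Hence (10) gives $|p'(t)|\le\beta\varepsilon^{2k-1}$ at every knot of a crowded arc.

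Consider a function on $(-d/2,d/2)$ that is a polynomial of degree less than $k$ on each side of $0$, and whose derivative of order $k-1$ jumps by $\alpha$ there. By scaling and equivalence of norms, its squared $L_2$ norm is at least $c_2d^{2k-1}\alpha^2$, where $0<c_2\le1$ depends only on $k$. Set

$$d=\varepsilon(\beta/c_2)^{1/(2k-1)}.$$

Among the knots in crowded arcs of length $\varepsilon$, choose a maximal family $t_1,\dots,t_n$ with mutual distances at least $d$. If $n\ge2$, the functions $u$ of Lemma 3 with these knots form a space of dimension $n-1$, and they satisfy

$$\sum_j|p'(t_j)|\,\alpha_j^2\le c_2d^{2k-1}\sum_j\alpha_j^2\le\|u\|^2 .$$

By (8) and (12), $n\le CT\beta^{1/(2k+1)}$. This also holds if $n\le1$. Every crowded arc comes within distance $d$ of some $t_j$. So the number of crowded arcs of length $\varepsilon$ is at most

$$4nd/\varepsilon\le CT\beta^{1/(2k+1)+1/(2k-1)}=CT\beta^{2\gamma}.$$

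By Theorem 1, crowded arcs occur for at most $C\log T$ values of $i$. Each knot lies in a maximal uncrowded dyadic arc, which is either the whole circle or half of a crowded arc. Therefore

$$N(f)\le CT\beta(f)^{2\gamma}\log T.$$

Since $\gamma<1$, both upper bounds follow from Lemma 2(c).

*Lower bound.* For a prior $\nu$ and $x>0$, write

$$D_\nu(x)=\frac1T\,E_\nu\int|f^{(k)}(t+x)-f^{(k)}(t)|\,dt.$$

If $\omega_j>\omega$, the average of $|e^{i\omega_jx}-1|^2$ over $0<x<2/\omega$ is at least 1. Parseval's identity then shows that the projection estimator with cutoff $\omega$ has average squared bias at most $2T\omega^{-2k}\sup_{x\le2/\omega}D_\nu(x)$. Consequently

$$R=B(\nu_*)\le\omega T+2T\omega^{-2k}\sup_{x\le2/\omega}D_{\nu_*}(x).$$

For large $T$ we have $R\ge cT$. Taking $\omega$ to be a small constant gives

$$\sup_{x\le C}D_{\nu_*}(x)\ge c.\tag{13}$$

Since $D_{\nu_*}(x)\le2xT^{-1}\int N\,d\nu_*$, the lower bound follows for large $T$. For bounded $T$ it follows from $N\ge2$. □

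REMARK. We have not closed the gap in (11), although the upper exponent tends to 1 as $k$ grows. The Lipschitz bound in Lemma 2(b) uses periodicity in an essential way, and we do not know whether knots can accumulate for the nonperiodic classes of Low (1993).

## 4. Large and small noise

*Large noise.* The Euler spline is the function $\varphi\in K$ with $\varphi^{(k)}(t)=\operatorname{sign}\sin(2\pi t/T)$. Since $f^{(k)}$ has mean zero, every perfect spline in $K$ with at most two knots is a shift of $\varphi$. We have not tried to optimize the constant 7 below.

**THEOREM 3.** *If $M/\sigma\le(2\pi)^k/7$, the hardest functions are exactly the shifts of $\varphi$, and $\nu_*$ is the uniform distribution on them. On the original scale, with $\Phi(t)=MT^{-k}\varphi(Tt)$, a minimax estimator over $\mathbf F(k,M)$ is*

$$\hat f(t)=X_1-X_0+\frac{\int_0^1\Phi(t-\theta)L(\theta)\,d\theta}{\int_0^1L(\theta)\,d\theta},\qquad L(\theta)=\exp\Big\{\sigma^{-2}\int_0^1\Phi(x-\theta)\,dX_x\Big\},\tag{14}$$

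*and $R(\mathbf F,\sigma)$ is its risk at $\Phi$.*

PROOF. By (2) and (3), $a\le1/7$. The estimator $0$ shows that $R\le a^2$. By (6), $Vu\in a\|u\|K$ for every $u\in H$. Symmetry of $\nu_*$ gives $E_0\delta=0$, so $E_f\delta=\int_0^1E_{\theta f}(Vf)\,d\theta$. It follows from (5) that

$$h_f\in2a^2K\qquad\text{for every } f\in K.\tag{15}$$

In particular the gradient of $r(f)-\|f\|^2$ has norm at most $4a^3$ on $K$.

Let $f$ be hardest. Choose $f_1\in K$ with $\|f_1\|=a$ and $\langle f,f_1\rangle\ge0$, so that $\|f-f_1\|\le\sqrt2\,a$. From $r(f)\ge r(f_1)$ we obtain

$$\|f\|^2\ge a^2-6a^4\ge\tfrac{43}{49}\|\varphi\|^2.$$

In the variable $x=2\pi t/T$, expand $s=\sum_{n\ge1}b_n\cos(nx-x_n)$, where $b_n\ge0$ and $\sum b_n^2=2$. The squared norm of $f$ is a fixed multiple of $\sum b_n^2n^{-2k}$, and the first amplitude for $\varphi$ is $4/\pi$. Hence

$$b_1^2+\frac{2-b_1^2}{4}\ge\frac{43}{49}\cdot\frac{16}{\pi^2}.$$

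This gives $b_1^2\ge1.23$ and $(\sum_{n\ge2}b_n^2)^{1/2}<0.88$. By (15), $|q|\le2/49$, so the sequence of amplitudes of $q$ has $\ell_2$ norm less than $0.06$.

By (7), a positive multiple of $p$ equals $\lambda+b_1\cos(x-x_1)+e(x)$, where $\lambda$ is constant and, by the Cauchy–Schwarz inequality,

$$|e|\le0.88\,(\pi^4/90-1)^{1/2}+0.06\,(\pi^4/90)^{1/2}<0.32,$$

$$|e'|\le0.88\,(\pi^2/6-1)^{1/2}+0.06\,(\pi^2/6)^{1/2}<0.79.$$

Since $0$ is a median of $p$, we have $|\lambda|\le0.32$. The zeros of $p$ therefore lie in the two arcs where $b_1|\cos(x-x_1)|\le0.64$. On these arcs

$$b_1|\sin(x-x_1)|\ge(1.23-0.64^2)^{1/2}>0.9,$$

so $p$ is strictly monotone on each. Thus $f$ has at most two knots and is a shift of $\varphi$. By shift invariance all shifts are hardest and $\nu_*$ is uniform on them. Its posterior mean gives (14). □

*Small noise.* Theorems 1 and 2 leave open the possibility that, as $\sigma\downarrow0$, the sign of $f^{(k)}$ changes so rapidly that $f$ imitates a function with $|f^{(k)}|<1$. The next result excludes this, and it applies to all nearly least favorable priors. The proof uses rescaled bumps with independent signs, as in Low (1993), but fits them into the room left by a given prior. We measure their effect through the relation between mutual information and Bayes risk [Guo, Shamai and Verdú (2005), Palomar and Verdú (2006)].

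**THEOREM 4.** *Let $T\ge1$, $\eta>0$ and $m=2k+1$. If a prior $\nu$ on $K$ has $B(\nu)\ge R-\eta T$, then*

$$\frac1T\,E_\nu\int(1-|f^{(k)}|)\le C\eta^{1/m^2}\tag{16}$$

*and, for every $x>0$,*

$$D_\nu(x)\le C(\eta+x^2)^{1/m^2}.\tag{17}$$

PROOF. For (16) we may assume $\eta\le1$. Denote its left side by $\kappa$. Divide the circle into equal arcs $I_i$ whose length $\ell$ lies between $\eta^{1/m}/4$ and $\eta^{1/m}/2$. Given $f$, put $\rho=1-|f^{(k)}|$ and $\mu_i=\int_{I_i}\rho$.

Split $I_i$ into $m$ intervals on each of which $\rho$ has integral $\mu_i/m$. Choose, measurably in $f$, a function $b$ that is constant on each of them, with $\max|b|=1$, such that $b\rho$ is orthogonal on $I_i$ to the polynomials of degree less than $2k$. This is possible because there are $2k$ equations in $2k+1$ unknowns. The $k$-fold integral $u_i$ of $b\rho1_{I_i}$ is supported in $I_i$ and is orthogonal to the polynomials of degree less than $k$. Taylor's formula gives

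$$\langle u_i,g\rangle^2\le\ell^m\|u_i\|^2,\qquad g\in K.\tag{18}$$

The function $u_i^{(k-1)}$ is 1-Lipschitz and changes by $\mu_i/m$ across one of the $m$ intervals. So it has constant sign and modulus at least $c\mu_i$ on an interval of length $c\mu_i$. Integrating by parts against a smooth bump scaled to that interval gives $\|u_i\|^2\ge c\mu_i^m$.

Let $f$ have distribution $\nu$, and let $u=\sum\varepsilon_iu_i$, where the $\varepsilon_i$ are independent symmetric signs. By Jensen's inequality,

$$J:=E\|u\|^2\ge c\,(T/\ell)(\ell\kappa)^m.\tag{19}$$

For $0\le\theta\le1$ and $0<\lambda\le1$, the random function $G=\sqrt\lambda\,(f+\theta u)$ lies in $K$. Let $\hat G$ be its posterior mean given $Y=G+Z$. The mutual information between $G$ and $Y$ is

$$\mathcal I(\theta,\lambda)=-E\log\tilde E\exp\{\langle Z,\tilde G-G\rangle-\|\tilde G-G\|^2/2\},$$

where $\tilde E$ averages over an independent copy of $(f,u)$. Let $\partial$ denote either partial derivative. Differentiation gives $\partial\mathcal I=-E\langle Y-\tilde G,\partial\tilde G-\partial G\rangle$, with the copy now drawn from the posterior. The copy and the original have the same joint law with $Y$, so $E\langle Y-\tilde G,\partial\tilde G\rangle=E\langle Z,\partial G\rangle=0$. Thus

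$$\partial\mathcal I=E\langle\partial G,G-\hat G\rangle.\tag{20}$$

In particular $\partial_\lambda\mathcal I=E\|G-\hat G\|^2/(2\lambda)$. Since $G\in K$, and since added noise cannot lower a Bayes risk,

$$\partial_\lambda\mathcal I(1,\lambda)\le\frac R{2\lambda},\qquad \partial_\lambda\mathcal I(0,\lambda)\ge\frac{B(\nu)}2.\tag{21}$$

Equation (20) also gives

$$\partial_\theta\mathcal I=\lambda\theta J-\sqrt\lambda\sum_iE\,\varepsilon_i\langle u_i,\hat G\rangle.$$

Condition on $f$, $Z$ and all signs except $\varepsilon_i$. Changing $\varepsilon_i$ from $-1$ to $1$ moves $Y$ by $2\sqrt\lambda\,\theta u_i$. The derivative of $\langle u_i,\hat G\rangle$ in the direction $u_i$ is a posterior variance, which by (18) lies between $0$ and $\ell^m\|u_i\|^2$. Therefore

$$\lambda\theta J(1-\ell^m)\le\partial_\theta\mathcal I\le\lambda\theta J.\tag{22}$$

Put $\Delta=2\ell^m\le\eta/4$, and consider

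$$\mathcal I(1,1)-\mathcal I(0,1)-\mathcal I(1,1-\Delta)+\mathcal I(0,1-\Delta).$$

By (22) this is at least $J(\Delta-\ell^m)/2=\Delta J/4$. By (21) it is at most

$$\frac\Delta2\Big\{\frac R{1-\Delta}-B(\nu)\Big\}\le\frac\Delta2(2\Delta R+\eta T)\le\Delta\eta T.$$

Hence $J\le4\eta T$. With (19) this gives $\kappa^m\le C\eta\,\ell^{1-m}\le C\eta^{1/m}$, which is (16).

For (17), let $\bar\nu$ be the law of $\bar f=\{f(\cdot+x/2)+f(\cdot-x/2)\}/2\in K$. Its coefficients are $\cos(\omega_jx/2)f_j$. An observation of $\bar f$ in white noise can be simulated from one of $f$, by applying these multipliers and adding independent noise. Let $w_j$ be the Bayes risk under $\nu$ for the coefficient $f_j$. By (3),

$$\sum_j\omega_j^2w_j\le\sum_j(1+\omega_j^{2k})w_j\le3T,$$

and so

$$B(\bar\nu)\ge\sum_j\cos^2(\omega_jx/2)\,w_j\ge B(\nu)-x^2T.$$

Apply (16) to $\bar\nu$, and use $1-|y+z|/2\ge|y-z|/2$ for $y,z\in[-1,1]$. □

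For $\nu_*$ we may let $\eta\downarrow0$. On the original scale, $D_{\nu_*}(x)/2$ is the probability that $f^{(k)}$ has opposite signs at two given points a distance $x/T$ apart. By (17) this probability tends to zero with $x$, uniformly in $\sigma\le M$. By (13), for small $\sigma$ it is bounded below at some $x\le C$. In this sense the cell length $1/T$ of the renormalization argument is the true length scale of the least favorable prior.

EXAMPLE. Let $k=1$. At every noise level the hardest functions are zigzags with slopes $\pm M$ and finitely many corners. If $M\le2\pi\sigma/7$, they are the shifts of

$$\Phi(t)=M\min(t,1-t)-M/4,\qquad 0\le t\le1,$$

and (14) is exactly minimax over the periodic Lipschitz class. Apart from centering, $\Phi$ is the tent used by Low (1993). In this range his bump therefore has exactly the right shape, and the least favorable prior is obtained by giving it full amplitude and a uniformly random position.
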